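\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\divop}{div}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\supp}{supp}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\veps}{\varepsilon}

\title[An Onsager-type threshold for multiscale integrators]{An Onsager-type threshold for multiscale integrators of irreversible Langevin samplers in two dimensions}
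\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how the admissible time steps of a multiscale integrator for irreversible Langevin samplers depend on the smoothness of the potential $U$. The setting is two dimensional, with irreversible drift $\veps^{-1}J\nabla U$ and Euler-Maruyama substeps. The micro step $\tau$ and the macro step $\delta$ satisfy $h^2\ll\delta\ll h$, where $h=\tau/\veps$. We consider confining potentials of class $\cC^{1+a}$ that are nondegenerate and $\cC^2$ near their critical level curves, and we determine exactly when the integrator converges to the averaged diffusion on a graph for all of them. The condition is $h^{3/2}=O(\delta)$ for $a=0$, $h^{3-3a}=o(\delta^{2-3a})$ for $0<a<1/3$, and $h^2\log(h/\delta)=o(\delta)$ for $a=1/3$. Above $1/3$ no further condition is needed. Thus the exponent $3/2$, which Lu and Spiliopoulos showed to be sufficient for potentials with H\"older continuous Hessian, is the optimal one at the level of $\cC^1$. The lower bounds come from lacunary potentials for which, along a subsequence, the integrator converges to a different diffusion with an explicit additional drift.
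\end{abstract}

\maketitle

\section{Introduction}

The subject of this work is the choice of time steps in a multiscale integrator for stiff overdamped Langevin dynamics, and the way in which this choice depends on the smoothness of the potential $U$. The motivation comes from sampling. An irreversible drift of size $1/\veps$ along the level sets of $U$ leaves the Gibbs measure invariant and improves the performance of the sampler \cite{HHS,RBS}. As $\veps\to0$, the slow component of the process converges to a diffusion on the graph of connected components of level sets \cite{FW93,FW,RBS}. In order to benefit from this limit in a computation, one needs a discretization that reproduces it.

Lu and Spiliopoulos \cite{LS} proved that a split-step scheme of the FLAVORS or seamless HMM type \cite{TOM,ERV} does so. The scheme has a micro step $\tau$ and a macro step $\delta$. With $h=\tau/\veps$, their theorem asks for a potential with H\"older continuous second derivatives and for
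\begin{equation}\label{eq:LS}
h^{3/2}\ll\delta\ll h\ll1 .
\end{equation}
The exponent $3/2$ enters their proof through a bound on the strong local error. One may suspect that it has no intrinsic meaning, since an Euler step of length $h$ along a smooth level curve changes the energy by $O(h^2)$ only.

The main contribution of this paper is to determine how far the regularity assumption and the exponent can be improved together. We work in two dimensions, with the drift $\veps^{-1}J\nabla U$, with Euler-Maruyama substeps, and in the regime $h^2\ll\delta\ll h$. The potentials are confining and of class $\cC^{1+a}$, and they are nondegenerate and $\cC^2$ near the level curves through their critical points. Theorem~\ref{T:Sharp} states that the scheme has the correct limit for all such potentials if and only if
\begin{equation}\label{eq:sharp}
\begin{cases}
h^{3/2}/\delta\ \text{ is bounded}, & a=0,\\
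h^{3-3a}/\delta^{2-3a}\to0, & 0<a<1/3,\\
h^2\log(h/\delta)/\delta\to0, & a=1/3,\\
h^2/\delta\to0, & 1/3<a\le1 .
\end{cases}
\end{equation}
In this setting, therefore, the range \eqref{eq:LS} survives the loss of more than one derivative away from the critical curves, and at $\cC^1$ the exponent $3/2$ cannot be improved. The optimal exponent $(3-3a)/(2-3a)$ then increases with $a$, and it reaches $2$ at $a=1/3$. When \eqref{eq:sharp} fails, we construct a potential in the class for which, along a subsequence, the scheme converges to a wrong diffusion, and we compute its drift. The potential can be a $\cC^1$ small perturbation of a symmetric double well, while the limiting diffusion spends almost all of its time in one well.

The threshold $1/3$ has the same origin as in Onsager's conjecture for ideal fluids. The mean energy error of the scheme is cubic in the oscillations of $\nabla U$ and contains one derivative. Our upper bound for it is modelled on the flux estimates of \cite{CET,CCFS}, and the use of resonant triads of frequencies in the examples is borrowed from \cite{Eyink,CCFS}. The error is expressed through the very weak Hessian determinant, see \cite{LP}. The additional feature here is the noise, which suppresses the contribution of all scales below $\delta/h$. This length is much larger than the step $h$, and it determines the exponents in \eqref{eq:sharp}. We also use two known devices for equations with large incompressible drift: testing against first integrals \cite{BHN,BR}, and the derivation of continuity in the plane from an energy bound and the maximum principle \cite{SSSZ}.

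Let us comment on other related work. For smooth flows, the effect of the Euler method on the mean of the stream function was analyzed by modified equations in \cite{PSZ}. The bias of discretized irreversible samplers is studied in \cite{DLP,DPZ,ZMSZ}. The recent paper \cite{CLS} constructs asymptotic preserving schemes for stochastic PDEs with a graph limit, assuming a $\cC^4$ Hamiltonian and exact evaluation of the advection-diffusion semigroup. In continuous time, averaging is proved for $\cC^2$ Hamiltonians in \cite{BR}. Convergence results for the Euler-Maruyama scheme with irregular drift, such as \cite{DG}, concern a fixed drift. We are not aware of earlier necessary conditions, or of a threshold in the regularity, for convergence of a scheme to the graph limit with rough potentials.

Two questions remain for future research. We do not know whether \eqref{eq:sharp} is still sufficient when the potential is rough on a separatrix, and we do not treat dimensions larger than two.

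The rest of the paper has four sections. Section~\ref{sec:hmm} describes the integrator and Section~\ref{sec:examples} introduces the examples. Section~\ref{sec:averaging} contains the assumptions on the potential and the facts about diffusions on graphs that we need. The main results are stated and proved in Section~\ref{sec:analysis}.

\section{The HMM integrator and its length scales}\label{sec:hmm}

The state space $E$ is either $\RR^2$ or a flat torus $\TT^2$. We fix $\beta>0$ and consider
\begin{equation}\label{eq:SDE}
dZ^\veps_t=\Bigl[-\nabla U(Z_t^\veps)+\frac1\veps C(Z^\veps_t)\Bigr]dt+\sqrt{2\beta}\,dW_t,\qquad C=J\nabla U,\quad J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
\end{equation}
For $U\in\cC^1$ the field $C$ is continuous, orthogonal to $\nabla U$, and divergence free in the sense of distributions. The integrator of \cite{TOM,LS} switches the stiff term on for a time $\tau$ in each macro step:
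\begin{equation}\label{eq:scheme}
\begin{aligned}
\bar Z_k'&=\bar Z_k-\tau\nabla U(\bar Z_k)+\frac\tau\veps C(\bar Z_k)+\sqrt{2\beta\tau}\,\zeta_k,\\
\bar Z_{k+1}&=\bar Z_k'-(\delta-\tau)\nabla U(\bar Z_k')+\sqrt{2\beta(\delta-\tau)}\,\zeta_k' .
\end{aligned}
\end{equation}
Here $\zeta_k,\zeta_k'$ are independent standard Gaussian vectors. We take a sequence of parameters $(\veps_n,\tau_n,\delta_n)$, usually omit the index $n$, and set
\[
h=\frac\tau\veps,\qquad \ell=\frac\delta h,\qquad \gamma=\frac{h^2}{\delta}.
\]

\begin{condition}\label{A:Steps}
We have $0<\tau\le\delta$, and $\ell\to0$, $\gamma\to0$ as $n\to\infty$.
\end{condition}

This is weaker than \eqref{eq:LS}. The choice $\tau=\delta$ is allowed, and gives the ordinary Euler-Maruyama scheme for \eqref{eq:SDE}, with $\ell=\veps$. Condition~\ref{A:Steps} separates three lengths,
\[
h=\gamma\ell\ \ll\ \sqrt\delta=\sqrt\gamma\,\ell\ \ll\ \ell .
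\]
The first two are the displacements in one step due to the drift and to the noise. The third is the length at which the effective drift $C/\ell$ and the diffusion are in balance. We write $P$ for the transition operator of $(\bar Z_k)$ and $\cL_n=(P-I)/\delta$ for its discrete generator.

\section{Analytical examples}\label{sec:examples}

Before turning to the general analysis, we look at two examples. The first is $U(z)=|z|^2/2$. For bounded $\gamma$ and $\delta\to0$, the scheme \eqref{eq:scheme} gives
\[
\EE|\bar Z_{k+1}|^2=\bigl(1-(2-\gamma)\delta+o(\delta)\bigr)\EE|\bar Z_k|^2+4\beta\delta+o(\delta).
\]
The mean energy relaxes at the rate $2-\gamma$ instead of $2$. This is the reason for assuming $\gamma\to0$ throughout.

The second example is the family that gives our lower bounds. By a \emph{critical curve} we mean a connected component of a level set that contains a critical point; it may be a single point. Let $U_0\in\cC^\infty(E)$ satisfy Condition~\ref{A:Potential} below, and let $z_*$ lie on no critical curve of $U_0$. Let $\cM$ consist of the six unit vectors that make the angles $15^\circ,75^\circ,\dots,315^\circ$ with $\nabla U_0(z_*)$. Choose an open disc $B$ around $z_*$ whose closure meets no critical curve, and on which the direction of $\nabla U_0$ is within $5^\circ$ of that of $\nabla U_0(z_*)$. Given a real $\eta\in\cC_c^\infty(B)$ and amplitudes $\alpha_k\ge0$, set
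\begin{equation}\label{eq:lacunary}
U=U_0+\sum_{k\ge1}U_k,\qquad U_k(z)=\frac{\alpha_k}{2\lambda_k}\,\eta(z)\sum_{m\in\cM}e^{i\lambda_km\cdot z},\qquad\lambda_k=8^k .
\end{equation}
We always take $\sum_k\alpha_k$ so small that, on $\bar B$, the vector $\nabla U$ is nonzero and its direction is within $6^\circ$ of that of $\nabla U_0(z_*)$. Then $U\in\cC^1$ has the same critical curves as $U_0$ and also satisfies Condition~\ref{A:Potential}. On compact sets, $|\nabla U(z)-\nabla U(z')|$ is bounded by a constant times $\omega(|z-z'|)$, where
\begin{equation}\label{eq:lacmod}
\omega(r)=\sqrt r+\sum_{k\ge1}\alpha_k\min(1,\lambda_kr).
\end{equation}

The following heuristic explains the construction; it is not used in the proofs. Taylor expansion of the micro step adds the term $\frac\gamma2D^2u[C,C]$ to the generator. For smooth $V$ and a test function $\varphi$, two integrations by parts give
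\begin{equation}\label{eq:det}
\frac12\int D^2\varphi[J\nabla V,J\nabla V]\,dz=-\int\varphi\,\det D^2V\,dz .
\end{equation}
The determinant of $D^2U_k$ has size $\alpha_k^2\lambda_k^2$. It is correlated with $U_k$, because $\cM$ contains triples with zero sum. A slow observable $u$ follows the wiggles of the level curves as long as $\ell\lambda_k\lesssim1$, whereas diffusion erases the finer ones. So each layer with $\ell\lambda_k\lesssim1$ should contribute a drift of size $\gamma\alpha_k^3\lambda_k$ to the energy. Theorem~\ref{T:Drift} shows that the precise expression is
\begin{equation}\label{eq:bn}
b_n(z)=-\frac3{32}\,\gamma\,\eta(z)^3\sum_{k\ge1}\alpha_k^3\lambda_k\sum_{m\in\cM}\frac{(C(z)\cdot m)^2}{(C(z)\cdot m)^2+\beta^2\ell^2\lambda_k^2}.
\end{equation}
In contrast with the first example, the scheme can either heat or cool, according to the sign of $\eta$.

\section{The averaged diffusion on the graph}\label{sec:averaging}

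We impose the following on the potential.

\begin{condition}\label{A:Potential}
\begin{enumerate}
\item $U\in\cC^1(E)$ has finitely many critical points, and each critical curve contains only one of them.
\item $U$ is $\cC^2$ in a neighborhood of each critical curve, and $D^2U$ is invertible at the critical points.
\item If $E=\RR^2$, then $U(z)\to\infty$ as $|z|\to\infty$, and $\int|\nabla U|^2e^{-U/\beta}dz<\infty$.
\end{enumerate}
\end{condition}

We denote the class of these potentials by $\cU_0$. For $0<a\le1$, the class $\cU_a$ consists of those $U\in\cU_0$ whose gradient is locally H\"older continuous with exponent $a$.

A \emph{modulus} is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(r)\ge\sqrt r$ for $r\le1$. We say that $\nabla U$ has modulus $\omega$ if on each compact set $|\nabla U(z)-\nabla U(z')|\le K\omega(|z-z'|)$ for some $K$. The gradient of every $U\in\cU_0$ has some modulus: add to $\sqrt r$ a convergent weighted sum of bounded concave moduli of continuity on an exhausting sequence of compact sets.

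Let $\Gamma$ be the graph obtained by collapsing every connected component of a level set to a point, and let $Q:E\to\Gamma$ be the projection. The vertices correspond to the critical curves. A point of the edge $I_i$ is written $(x,i)$, where $x$ is the value of $U$, and a prime denotes the derivative in $x$.

We shall use the following coordinates. If $I$ is a compact interval in the interior of an edge, there is a smooth circle-valued function $\vartheta$ such that
\begin{equation}\label{eq:coords}
\Psi=(\vartheta,U):Q^{-1}(I)\to\TT^1\times I\ \text{ is a $\cC^1$ diffeomorphism},\qquad C\cdot\nabla\vartheta=|\det D\Psi|>0 .
\end{equation}
Indeed, projection onto one level curve along a smooth vector field transversal to the level curves gives a $\cC^1$ angle with these properties, and they persist under smooth approximation in $\cC^1$.

With integrals taken with respect to arc length over $Q^{-1}(x,i)$, let
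\[
T_i(x)=\oint\frac1{|\nabla U|},\qquad A_i(x)=\oint|\nabla U|,\qquad\widehat b(x,i)=\frac1{T_i(x)}\oint\frac b{|\nabla U|}.
\]
The function $A_i$ has a positive limit at a saddle and vanishes linearly at an extremum, and $T_i$ is integrable near the vertices.

\begin{definition}\label{D:Graph}
Let $b$ be a continuous function on $E$ whose support is compact and meets no critical curve. On the edge $I_i$ set
\[
\cL^bg=\frac{\beta e^{x/\beta}}{T_i}\bigl(A_ie^{-x/\beta}g'\bigr)'+\widehat b\,g' .
\]
The domain $\mathcal D(\cL^b)$ consists of the functions $g\in\cC(\Gamma)$ such that
\begin{enumerate}
\item $g$ and $A_ig'$ are $\cC^1$ inside the edges, and $\cL^bg$ extends continuously to $\Gamma$;
\item at each saddle vertex $\sum_i\pm A_ig'=0$, where the sum is over the adjacent edges, with the sign $+$ for those above the vertex and $-$ for those below.
\end{enumerate}
The diffusion with generator $\cL^b$ is denoted by $Y^b$, and $Y=Y^0$. We say that \emph{the scheme converges to $Y^b$} if, for every initial point $\bar Z_0=z_0$, the process $t\mapsto Q(\bar Z_{\lfloor t/\delta\rfloor})$ converges in law in the Skorokhod space $D([0,\infty);\Gamma)$ to $Y^b$ started at $Q(z_0)$.
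\end{definition}

The process $Y$ is the averaged diffusion of \cite{RBS,LS}, with its generator written in divergence form. We rely on two standard results, which we state for $E=\TT^2$.

First, on each edge $\cL^b$ is a generalized second order operator in Feller's sense, and the extremal vertices are inaccessible. By \cite[Theorem 8.2.1]{FW}, such an operator with the above domain generates a strongly continuous Markov semigroup on $\cC(\Gamma)$, and the associated process has continuous paths. In particular, $g-\cL^bg=\phi$ has exactly one solution for each $\phi\in\cC(\Gamma)$.

Second, by \cite[Theorems 1.6.5 and 4.2.12]{EK}, the scheme converges to $Y^b$ if for each $g\in\mathcal D(\cL^b)$ there are bounded functions $f_n$ with $f_n\to g\circ Q$ and $\cL_nf_n\to(\cL^bg)\circ Q$ uniformly. Consequently it is enough to prove that, for every $\phi\in\cC(\Gamma)$ with $|\phi|\le1$, the solutions of
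\begin{equation}\label{eq:resolvent}
f_n-\cL_nf_n=\phi\circ Q
\end{equation}
converge uniformly to $\bigl((1-\cL^b)^{-1}\phi\bigr)\circ Q$. Note that $f_n=\delta\sum_{k\ge0}(1+\delta)^{-k-1}P^k(\phi\circ Q)$ is continuous, with $|f_n|\le1$ and $|\cL_nf_n|\le2$.

The case $E=\RR^2$ reduces to that of a torus. On the unbounded edge, Condition~\ref{A:Potential} and the coarea formula give $\int^\infty A_ie^{-x/\beta}dx<\infty$. By the Cauchy-Schwarz inequality the scale function $\int^xA_i^{-1}e^{s/\beta}ds$ is unbounded, so $Y^b$ does not explode.

Now let $R$ exceed the critical values and the values of $U$ on $\supp b$ (and on $B$, in the case of \eqref{eq:lacunary}). On a large torus there is a potential that satisfies Condition~\ref{A:Potential}, has the same modulus, agrees with $U$ on $\{U\le R+1\}$ and exceeds $R+1$ elsewhere. To obtain it, glue $U$ to a mollification of itself in $\{R+2<U<R+3\}$ and extend the result as a smooth Morse function with distinct critical values. This preserves the form \eqref{eq:lacunary}. The two schemes, driven by the same noise, coincide until a substep leaves $\{U<R+1\}$. On a bounded time interval the largest substep on the torus tends to zero in probability. The two limiting diffusions coincide until they reach the level $R$, and on a bounded time interval the probability of this event tends to zero as $R\to\infty$. Hence convergence on all these tori implies convergence on $\RR^2$.

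\section{Analysis of the HMM integrator for rough potentials}\label{sec:analysis}

Our main result is the following.

\begin{theorem}\label{T:Sharp}
Let $0\le a\le1$ and assume Condition~\ref{A:Steps}. The scheme \eqref{eq:scheme} converges to $Y$ for every $U\in\cU_a$ if and only if the line of \eqref{eq:sharp} that corresponds to $a$ holds.
\end{theorem}

The two directions follow from two more precise statements. Both are formulated in terms of the quantity
\begin{equation}\label{eq:theta}
\theta=\gamma\int_\ell^1\frac{\omega(r)^3}{r^2}\,dr .
\end{equation}

\begin{theorem}\label{T:Conv}
Assume Conditions~\ref{A:Steps} and~\ref{A:Potential}, and let $\nabla U$ have modulus $\omega$. If $\theta\to0$, then the scheme converges to $Y$.
\end{theorem}

\begin{theorem}\label{T:Drift}
Assume Condition~\ref{A:Steps}, and let $U$ and $\omega$ be given by \eqref{eq:lacunary} and \eqref{eq:lacmod}. Suppose that $\theta$ is bounded, that
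\begin{equation}\label{eq:tail}
\lim_{M\to\infty}\limsup_{n\to\infty}\frac{\omega(\ell/M)}{\omega(\ell)}=0,
\end{equation}
and that the functions $b_n$ in \eqref{eq:bn} converge uniformly to $b$. Then the scheme converges to $Y^b$.
\end{theorem}

For instance, take $\alpha_k=\lambda_k^{-a}$ for all large $k$, with $0<a\le1/3$. Then $\omega(r)$ is comparable to $r^a$ for $r\le1$, and \eqref{eq:tail} holds. If $a<1/3$, then $b_n$ equals $h^{3-3a}/\delta^{2-3a}$ times a periodic function of $\log\ell$, up to an error $O(\gamma)$. If $a=1/3$ and $\gamma\log(1/\ell)\to\kappa<\infty$, then the scheme converges to $Y^b$ with $b=-9\kappa\eta^3/(16\log8)$. The effect on sampling can be as large as one wishes.

\begin{corollary}\label{C:Wells}
Let $U_0(z)=\frac14(z_1^2-1)^2+z_2^2$ on $\RR^2$, let $0\le a\le1/3$, and suppose that the steps satisfy Condition~\ref{A:Steps} but not \eqref{eq:sharp}. For every $\kappa>0$ there are $U\in\cU_a$ with $\|U-U_0\|_{\cC^1}<\kappa$ and a subsequence along which the scheme converges to a diffusion whose invariant probability gives mass at least $1-\kappa$ to the left well.
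\end{corollary}

The proofs take three steps. Section~\ref{S:Upper} establishes estimates for \eqref{eq:resolvent} that hold whenever $\theta$ is bounded, and deduces Theorem~\ref{T:Conv}. Section~\ref{S:Lacunary} identifies the numerical drift and proves Theorem~\ref{T:Drift}. Section~\ref{S:Holder} proves Theorem~\ref{T:Sharp} and Corollary~\ref{C:Wells}.

\subsection{The case of a general modulus}\label{S:Upper}

In this subsection and the next, $E=\TT^2$, Conditions~\ref{A:Steps} and~\ref{A:Potential} hold, $\nabla U$ has modulus $\omega$, $\theta$ is bounded, and $n$ is large. The constants $K$, and those implied by $\lesssim$, do not depend on $n$. We note that $\gamma\omega(\ell)^3/\ell\lesssim\theta$.

Write $d_yF=F(\cdot+y)-F$ and
\[
\|F\|_\omega=\|F\|_2+\sup_{0<|y|\le1}\frac{\|d_yF\|_2}{\omega(|y|)},\qquad N(v)=\|v\|_2+\|\nabla v\|_\omega+\frac{\ell}{\omega(\ell)}\|D^2v\|_2 .
\]
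Multiplication by a function with modulus $\omega$ is bounded for $\|\cdot\|_\omega$. So is a bi-Lipschitz change of variables. Indeed, averaging $\|d_yF\|_2\le\|d_{y'}F\|_2+\|d_{y-y'}F\|_2$ over $|y'|\le|y|$ shows that $\|F\|_\omega^2$ is comparable to
\[
\|F\|_2^2+\sup_{0<r\le1}\frac1{r^2\omega(r)^2}\iint_{|z-z'|<r}|F(z)-F(z')|^2\,dz\,dz' .
\]
Averaging Parseval's identity for $d_yF$ over $|y|\le r$ gives, for the Fourier coefficients $\mathcal FF(\xi)$,
\begin{equation}\label{eq:fourier}
\sum_\xi\min(1,r|\xi|)^2|\mathcal FF(\xi)|^2\lesssim\omega(r)^2\|F\|_\omega^2,\qquad0<r\le1 .
\end{equation}

Let $S$ be the Fourier multiplier with symbol $\beta\delta|\xi|^2/(e^{\beta\delta|\xi|^2}-1)$. It is convolution with $s_\delta=\delta^{-1}s(\cdot/\sqrt\delta)$, where $s$ is a Schwartz function with integral one. Define
\[
\cE v(z)=\frac{Sv(z+hC(z))-Sv(z)}{\delta}-\frac1\ell\,C(z)\cdot\nabla v(z),\qquad\cA=\beta\Delta+\frac1\ell\,C\cdot\nabla+\cE .
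\]

We now state six lemmas, deduce Theorem~\ref{T:Conv}, and then prove them. The first lemma changes the unknown so that the Gaussian step becomes exactly the Laplacian.

\begin{lemma}\label{L:Generator}
Let $f$ be continuous and $u=\delta^{-1}\int_0^\delta e^{\beta t\Delta}f\,dt$. Then $u\in H^2$ and
\[
\cL_nf=\cA u-\nabla U\cdot\nabla u+R,\qquad\|R\|_2\lesssim\omega(\sqrt\delta)\|\nabla u\|_2+\sqrt\delta\,\|D^2u\|_2 .
\]
Moreover, $\|Pf-u\|_\infty\lesssim\sqrt\delta\,\|f\|_\infty+\delta^{1/4}[u]_{\cC^{1/2}}$.
\end{lemma}

The next two lemmas concern the discretization error $\cE$. The second of them is the cubic estimate from which $\theta$ arises.

\begin{lemma}\label{L:Basic}
Let $v\in H^2$ and let $\chi\in\cC^2$ be fixed. Then $\|\cE v\|_2\lesssim\sqrt\gamma\,\|D^2v\|_2$ and
\[
\|\cE(\chi v)-\chi\cE v\|_2\lesssim\sqrt\gamma\,\bigl(\|v\|_{H^1}+\sqrt\delta\,\|D^2v\|_2\bigr).
\]
If $v$ is supported in a fixed compact set near which $U$ is $\cC^2$, then $\|\cE v\|_{H^{-1}}$ also obeys the last bound.
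\end{lemma}

\begin{lemma}\label{L:Cubic}
For $v\in H^2$ we can write $\cE v=\divop F+G$ with $\|F\|_\omega\lesssim\sqrt\gamma\,N(v)$ and $\|G\|_2\lesssim\theta N(v)$. Moreover,
\[
\bigl\|\cE v-\tfrac\gamma2D^2Sv[C,C]\bigr\|_{H^{-1}}\lesssim\sqrt\gamma\,N(v).
\]
\end{lemma}

Away from the critical curves there is a regularity estimate that is uniform in the strength of the drift.

\begin{lemma}\label{L:Regularity}
Let $w\in H^2$ be supported in a fixed compact set that meets no critical curve, and suppose that $\beta\Delta w+\ell^{-1}C\cdot\nabla w=\divop F+G$. Then
\[
\|\nabla w\|_\omega^2\lesssim\|\nabla w\|_2^2+\|F\|_\omega^2+\|G\|_2\|\nabla w\|_2 .
\]
\end{lemma}

From now on $\chi$ is a fixed function of $Q$, smooth in $x$ on each edge, that vanishes near the critical curves and is such that $U$ is $\cC^2$ near $\supp(1-\chi)$. Then $\chi\in\cC^2$ and $C\cdot\nabla\chi=0$. For the potentials \eqref{eq:lacunary} we also take $\chi=1$ on $B$. Let $f_n$ solve \eqref{eq:resolvent}, let $u_n$ be associated with $f_n$ as in Lemma~\ref{L:Generator}, and put $w_n=\chi u_n$.

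\begin{lemma}\label{L:Apriori}
We have $\|u_n\|_{H^1}+N(w_n)\lesssim1$ and $\|D^2u_n\|_2\lesssim\omega(\ell)/\ell$. Furthermore,
\begin{gather}
\beta\Delta w_n+\ell^{-1}C\cdot\nabla w_n=\divop F_n+G_n,\qquad\|F_n\|_\omega\lesssim\sqrt\gamma,\quad\|G_n\|_2\lesssim1,\label{eq:weq}\\
\|\cE u_n\|_{H^{-1}}\lesssim\sqrt\gamma+\theta,\qquad\bigl\|\cE u_n-\tfrac\gamma2D^2Sw_n[C,C]\bigr\|_{H^{-1}}\lesssim\sqrt\gamma .\label{eq:Eu}
\end{gather}
\end{lemma}

\begin{lemma}\label{L:Limit}
Every subsequence has a further subsequence along which $f_n$ and $u_n$ converge uniformly to a function $g\circ Q\in H^1$, with $g\in\cC(\Gamma)$. If $b$ is as in Definition~\ref{D:Graph} and $\cE u_n\to b\,g'(Q)$ in distributions along this subsequence, then $g=(1-\cL^b)^{-1}\phi$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{T:Conv}]
If $\theta\to0$, then $\cE u_n\to0$ by \eqref{eq:Eu}. Lemma~\ref{L:Limit} shows that $f_n$ converges uniformly to $((1-\cL^0)^{-1}\phi)\circ Q$. By Section~\ref{sec:averaging}, this proves the theorem.
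\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:Generator}]
Comparing Fourier symbols, we find that $u\in H^2$ and
\[
e^{\beta\delta\Delta}f=Su,\qquad e^{\beta\delta\Delta}f-f=\beta\delta\Delta u,\qquad\|f-u\|_2\lesssim\delta\|D^2u\|_2 .
\]
Let $p_z$ be the density on $\RR^2$ of the increment of one macro step from $z$. Let $q_z$ be the density obtained when the two terms with $-\nabla U$ are deleted from \eqref{eq:scheme}. It is Gaussian with mean $hC(z)$ and covariance $2\beta\delta I$, so
\begin{equation}\label{eq:qz}
\int f(z+y)q_z(y)\,dy=Su(z+hC(z))=f(z)+\delta\cA u(z).
\end{equation}

In a substep of duration $t$, the deleted term shifts a Gaussian of covariance $2\beta tI$ by at most $t\|\nabla U\|_\infty$. The corresponding likelihood ratio has conditional second moment at most $\exp(t\|\nabla U\|_\infty^2/2\beta)$. Multiplying the two ratios and applying Jensen's inequality gives
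\begin{equation}\label{eq:chi}
\int\frac{(p_z-q_z)^2}{q_z}\,dy\le e^{\delta\|\nabla U\|_\infty^2/2\beta}-1\lesssim\delta .
\end{equation}
Since $h\le\sqrt\delta$ and $\omega$ is concave, the means of $p_z$ and $q_z$ differ by $-\delta\nabla U(z)+O(\delta\omega(\sqrt\delta))$. Also $q_z\lesssim\bar q$, where $\bar q$ is the centered Gaussian density with covariance $4\beta\delta I$.

Now write $f(z+y)=u(z)+y\cdot\nabla u(z)+\varrho(z,y)$, so that $\|\varrho(\cdot,y)\|_2\lesssim(\delta+|y|^2)\|D^2u\|_2$. We integrate this expansion against $p_z-q_z$. By \eqref{eq:qz}, \eqref{eq:chi} and the Cauchy-Schwarz inequality,
\[
|R(z)|\lesssim\omega(\sqrt\delta)|\nabla u(z)|+\delta^{-1/2}\Bigl(\int|\varrho(z,y)|^2\bar q(y)\,dy\Bigr)^{1/2},
\]
which gives the bound on $R$. Finally, \eqref{eq:chi} yields $|Pf(z)-Su(z+hC(z))|\lesssim\sqrt\delta\|f\|_\infty$, and the convolution form of $S$ yields $|Su(z+hC(z))-u(z)|\lesssim\delta^{1/4}[u]_{\cC^{1/2}}$.
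\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:Basic}]
We apply Taylor's formula to $Sv(z+hC)$ and to $(S-I)\nabla v$. With $C=C(z)$, the result is
\[
\cE v(z)=\int_0^1\!\!\int\Bigl(\gamma(1-t)s_\delta(y+thC)D^2v(z-y)[C,C]-\frac1\ell s_\delta(y)D^2v(z-ty)[C,y]\Bigr)dy\,dt .
\]
Recall that $h\le\sqrt\delta$ and $\sqrt\delta/\ell=\sqrt\gamma$. After rescaling $y$ in the second term, we obtain
\[
\cE v(z)=\int k(z,y):D^2v(z-y)\,dy,\qquad|k(z,y)|\le\sqrt\gamma\,\delta^{-1}\Phi(y/\sqrt\delta),
\]
for a fixed function $\Phi$ with $\int(1+|y|)\Phi\,dy<\infty$. The first bound follows from Young's inequality. So does the second, after expanding $D^2(\chi v)$ and using $|\chi(z-y)-\chi(z)|\lesssim|y|$.

The function $Sv$ is entire, and its Taylor series gives
\begin{equation}\label{eq:series}
\cE v=\frac1\ell\divop\bigl(C\,(S-I)v\bigr)+\sum_{p\ge2}\frac{\gamma^{p/2}}{p!}D^p\varphi^{(p)}[C^p],\qquad\varphi^{(p)}=\delta^{(p-2)/2}Sv,
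\end{equation}
where $C^p$ stands for $p$ arguments equal to $C$. Since $t/(e^t-1)\le e^{-t/2}$ for $t>0$,
\begin{equation}\label{eq:mult}
\text{the Fourier multiplier }v\mapsto D^{p-2}\varphi^{(p)}\text{ has norm at most }K^p\sqrt{p!}\,.
\end{equation}

For the last assertion, take a smooth cutoff $\chi_1$ that equals one on the given compact set and is supported where $U$ is $\cC^2$. By the commutator bound it is enough to estimate $\chi_1\cE v$. On $\supp\chi_1$ the field $C$ is $\cC^1$, so we may integrate by parts once in each term of \eqref{eq:series}. Using $\|(S-I)v\|_2\lesssim\sqrt\delta\|\nabla v\|_2$ and \eqref{eq:mult}, we get
\[
\|\chi_1\cE v\|_{H^{-1}}\lesssim\Bigl(\sqrt\gamma+\sum_{p\ge2}\frac{K^p\gamma^{p/2}}{\sqrt{p!}}\Bigr)\|\nabla v\|_2\lesssim\sqrt\gamma\,\|\nabla v\|_2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:Cubic}]
We may assume that $N(v)=1$. The first term of \eqref{eq:series} is the divergence of a field whose norm $\|\cdot\|_\omega$ is $O(\sqrt\delta/\ell)=O(\sqrt\gamma)$. We now fix $p\ge2$, write $\varphi=\varphi^{(p)}$, and denote by $K_p$ any bound of the form $K^p\sqrt{p!}$.

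Let $r_j=2^j\ell$ and $\omega_j=\omega(r_j)$ for $0\le j\le j_*$, where $1/2<r_{j_*}\le1$. Split $\varphi=\sum_j\varphi_j$ by Fourier projections. The piece $\varphi_0$ carries the frequencies $|\xi|>1/\ell$, the piece $\varphi_j$ those with $1/r_j<|\xi|\le2/r_j$ when $0<j<j_*$, and $\varphi_{j_*}$ the remaining ones. From \eqref{eq:fourier} and \eqref{eq:mult} we have, for $|y|\le1$,
\begin{equation}\label{eq:pieces}
\|D^{p-i}\varphi_j\|_2\le K_p\,r_j^{i-1}\omega_j\quad(i=0,1,2),\qquad\|d_yD^{p-i}\varphi_j\|_2\le K_p\,r_j^{i-1}\omega(|y|)\quad(i=1,2).
\end{equation}
For $i=j=0$ this uses the last term in the definition of $N$.

Fix $j$. Let $\bar C$ be the mollification of $C$ at scale $r_j$, and let $c=C-\bar C$. Both fields are divergence free, and
\begin{equation}\label{eq:moll}
|c|+r_j|D\bar C|\lesssim\omega_j,\qquad|d_yc|+|d_y\bar C|+r_j|d_yD\bar C|\lesssim\omega(|y|).
\end{equation}
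Put $X=\bar C+pc$ and $V=(\bar C\cdot\nabla)\bar C$. Then $\divop X=0$ and $\divop V=\tr\bigl((D\bar C)^2\bigr)$. The binomial formula and the product rule give
\begin{align*}
D^p\varphi_j[C^p]&=D^p\varphi_j[\bar C^{p-1},X]+O\bigl(K^p|c|^2|D^p\varphi_j|\bigr),\\
D^p\varphi_j[\bar C^{p-1},X]&=\divop\bigl(X\,D^{p-1}\varphi_j[\bar C^{p-1}]\bigr)-(p-1)D^{p-1}\varphi_j\bigl[\bar C^{p-2},V+p(c\cdot\nabla)\bar C\bigr],\\
D^{p-1}\varphi_j[\bar C^{p-2},V]&=\divop\bigl(V\,D^{p-2}\varphi_j[\bar C^{p-2}]\bigr)-(\divop V)\,D^{p-2}\varphi_j[\bar C^{p-2}]\\
&\qquad-(p-2)D^{p-2}\varphi_j\bigl[\bar C^{p-3},(V\cdot\nabla)\bar C\bigr],
\end{align*}
where the last term is absent for $p=2$. Let $G_j$ be the sum of the terms in $D^p\varphi_j[C^p]$ that are not divergences. Then
\[
|G_j|\le K^p\bigl(|c|^2|D^p\varphi_j|+|c||D\bar C||D^{p-1}\varphi_j|+|D\bar C|^2|D^{p-2}\varphi_j|\bigr),
\]
and hence $\|G_j\|_2\le K_p\omega_j^3/r_j$.

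The field under the divergence is
\[
X\,D^{p-1}\varphi_j[\bar C^{p-1}]-(p-1)V\,D^{p-2}\varphi_j[\bar C^{p-2}]=:C\,D^{p-1}\varphi_j[C^{p-1}]+F_j .
\]
Each term of $F_j$ is the product of $c$ and $D^{p-1}\varphi_j$, or of $D\bar C$ and $D^{p-2}\varphi_j$, with further factors equal to $C$ or $\bar C$. So \eqref{eq:pieces} and \eqref{eq:moll} give $\|F_j\|_\omega\le K_p\omega_j$. Summing over $j$, we arrive at
\[
D^p\varphi[C^p]=\divop\Bigl(C\,D^{p-1}\varphi[C^{p-1}]+\sum_jF_j\Bigr)+\sum_jG_j,
\]
where $\|C\,D^{p-1}\varphi[C^{p-1}]\|_\omega\le K_p$ by \eqref{eq:mult}.

By \eqref{eq:theta}, $\sum_j\omega_j^3/r_j\lesssim\theta/\gamma$, and then H\"older's inequality gives $\sum_j\omega_j\lesssim(\theta/\gamma)^{1/3}$. We also have $\sum_{p\ge2}\gamma^{p/2}K_p/p!\lesssim\gamma$. The series in \eqref{eq:series} therefore contributes $O(\gamma+\gamma^{2/3}\theta^{1/3})=O(\sqrt\gamma)$ to $\|F\|_\omega$ and $O(\theta)$ to $\|G\|_2$. The terms with $p\ge3$ contribute only $O(\sqrt\gamma\,\theta)$ to $\|G\|_2$, which proves the last assertion.
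\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:Regularity}]
We treat each edge separately, in the coordinates \eqref{eq:coords} on an annulus slightly larger than the part of the support over that edge. Let $\tilde w=w\circ\Psi^{-1}$. Since $C\cdot\nabla U=0$ and $C\cdot\nabla\vartheta=|\det D\Psi|$, the weak form of the equation becomes
\[
\int\mathsf A\nabla\tilde w\cdot\nabla v-\frac1\ell\int v\,\partial_\vartheta\tilde w=\int\tilde F\cdot\nabla v-\int\tilde Gv
\]
for compactly supported $v\in H^1$ on the cylinder. The matrix $\mathsf A=\beta(D\Psi D\Psi^T/|\det D\Psi|)\circ\Psi^{-1}$ is uniformly elliptic and has modulus $\omega$. After a cutoff near the ends of the cylinder, $\|\tilde F\|_\omega\lesssim\|F\|_\omega$ and $\|\tilde G\|_2\lesssim\|G\|_2$.

Take $v=d_{-y}d_y\tilde w$, with $|y|$ smaller than a fixed constant. The drift now has constant coefficients, and its contribution is a multiple of $\int d_y\tilde w\,\partial_\vartheta d_y\tilde w=0$. Since $\|v\|_2\le2|y|\|\nabla\tilde w\|_2$, we obtain
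\[
\|d_y\nabla\tilde w\|_2^2\lesssim\omega(|y|)\bigl(\|\nabla w\|_2+\|F\|_\omega\bigr)\|d_y\nabla\tilde w\|_2+|y|\,\|G\|_2\|\nabla w\|_2 .
\]
As $|y|\le\omega(|y|)^2$, this is the required estimate for $\nabla\tilde w$ and small $y$. For the other $y$ it is trivial. We then return to the original variables.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:Apriori}]
We drop the index $n$ and put $w^*=(1-\chi)u$,
\[
H=1+\|\nabla u\|_2,\qquad\cN=H+N(w)+\frac\ell{\omega(\ell)}\|D^2w^*\|_2 .
\]
These quantities are finite because $u\in H^2$. We know that $|u|\le1$ and $\sqrt\delta\|D^2u\|_2\le\sqrt\gamma\,\omega(\ell)\cN$. Lemma~\ref{L:Generator} gives $\|\cA u\|_2\lesssim\cN$. Since $\chi$ commutes with $C\cdot\nabla$, Lemma~\ref{L:Basic} then gives
\[
\|\cA w\|_2+\|\cA w^*\|_2\lesssim\cN,\qquad\|\cE w^*\|_{H^{-1}}\lesssim\sqrt\gamma\,\cN .
\]
By Lemma~\ref{L:Cubic}, $\cE w=\divop F+G$ with $\|F\|_\omega\lesssim\sqrt\gamma\,\cN$ and $\|G\|_2\lesssim\cN$. We estimate the parts of $\cN$ in turn.

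First, we pair $\cA u$ with $u$. The drift term vanishes and $\|u\|_2\lesssim1$, so
\begin{equation}\label{eq:energy}
H^2\lesssim\cN+\sqrt\gamma\,\cN^2 .
\end{equation}

Second, we have
\begin{equation}\label{eq:weq0}
\beta\Delta w+\ell^{-1}C\cdot\nabla w=\cA w-\cE w=-\divop F+(\cA w-G).
\end{equation}
Lemma~\ref{L:Regularity} yields $\|\nabla w\|_\omega^2\lesssim H\cN+\gamma\cN^2$.

Third, let $\Pi$ be the projection onto the frequencies $|\xi|>1/\ell$. By \eqref{eq:fourier}, both $\ell\|D^2(I-\Pi)w\|_2$ and $\|\Pi(C\cdot\nabla w)\|_2$ are $O(\omega(\ell)\|\nabla w\|_\omega)$. We apply $\Pi$ to the first equality in \eqref{eq:weq0} and use $\|\cE w\|_2\lesssim\sqrt\gamma\|D^2w\|_2$. Since $\ell/\omega(\ell)\le\sqrt\ell$, this gives
\[
\frac\ell{\omega(\ell)}\|D^2w\|_2\lesssim\|\nabla w\|_\omega+(\sqrt\gamma+\sqrt\ell)\,\cN .
\]

Fourth, $C$ is $\cC^1$ near $\supp(1-\chi)$, so $|\int(C\cdot\nabla w^*)\Delta w^*|=|\int DC[\nabla w^*,\nabla w^*]|\lesssim H^2$. Pairing $\cA w^*$ with $\Delta w^*$, we get
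\[
\|D^2w^*\|_2^2\lesssim\frac{H^2}\ell+\bigl(\cN+\sqrt\gamma\,\|D^2w^*\|_2\bigr)\|D^2w^*\|_2,
\]
and therefore $\frac\ell{\omega(\ell)}\|D^2w^*\|_2\lesssim H+\sqrt\ell\,\cN$.

The last three steps give $\cN^2\lesssim H\cN+o(1)\cN^2$, so that $\cN\lesssim H$. Then \eqref{eq:energy} gives $H\lesssim1$, and hence $\cN\lesssim1$. Now \eqref{eq:weq} is \eqref{eq:weq0}, and \eqref{eq:Eu} follows from $\cE u=\cE w+\cE w^*$ and Lemma~\ref{L:Cubic}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:Limit}]
Since $\delta(\omega(\ell)/\ell)^3=\gamma\omega(\ell)^3/\ell\lesssim1$, Lemma~\ref{L:Apriori} gives $\|D^2u_n\|_2\lesssim\delta^{-1/3}$. The inequalities of Morrey and Ladyzhenskaya imply that $[u_n]_{\cC^{1/2}}\lesssim\|\nabla u_n\|_4\lesssim\delta^{-1/6}$. Together with Lemma~\ref{L:Generator} and $|Pf_n-f_n|\le2\delta$, this shows that
\begin{equation}\label{eq:small}
\|f_n-u_n\|_\infty\to0,\qquad\sup_{|z-z'|\le\delta^{2/5}}|u_n(z)-u_n(z')|\to0 .
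\end{equation}

Next we prove that $(f_n)$ is equicontinuous at any given point $z_0$. We claim that there is $V\in\cC^2(\TT^2)$ with $\cL_nV\ge3$ on a fixed disc around $z_0$ for all large $n$. For fixed $V$, Taylor's formula and $\gamma\to0$ give, uniformly,
\[
\cL_nV=\ell^{-1}C\cdot\nabla V+\beta\Delta V-\nabla U\cdot\nabla V+o(1).
\]
Near $z_0$ we take for $V$ a large multiple of one of the following functions. At a regular point we use $C(z_0)\cdot(z-z_0)$, at a minimum $U$, and at a maximum $-U$. At a saddle, let $y_\pm$ be linear coordinates centered at $z_0$ in which $DC(z_0)$ is diagonal with entries $\pm\nu$, $\nu>0$. We use $y_+^2-\kappa y_-^2$, with $\kappa>0$ so small that its Laplacian is positive. Its derivative along $C$ is $2\nu(y_+^2+\kappa y_-^2)+o(|z-z_0|^2)$, which is nonnegative near $z_0$. This proves the claim.

Let $\rho>0$ be small and write $B_r=B(z_0,r)$. We have
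\[
\int_\rho^{\sqrt\rho}\bigl(\osc_{\partial B_r}u_n\bigr)^2\,\frac{dr}r\le2\pi\|\nabla u_n\|_2^2 .
\]
So there is $r\in[\rho,\sqrt\rho]$, depending on $n$, with $\osc_{\partial B_r}u_n\lesssim|\log\rho|^{-1/2}$. By \eqref{eq:small}, the same bound holds up to $o(1)$ for the oscillation of $f_n$ on the shell $\bar B_{r+\delta^{2/5}}\setminus B_r$.

On $B_r$ we have $\cL_n(V\pm f_n)\ge1$. A step longer than $\delta^{2/5}$ has probability $o(\delta)$. Hence, if the maximum of $V\pm f_n$ over $\bar B_{r+\delta^{2/5}}$ were attained in $B_r$, we would have $\cL_n(V\pm f_n)\le o(1)$ at that point. The maximum is therefore attained in the shell, and
\[
\limsup_{n\to\infty}\ \osc_{B_\rho}f_n\lesssim|\log\rho|^{-1/2}+\sqrt\rho .
\]
Since each $f_n$ is continuous, this proves equicontinuity.

Along a subsequence, $f_n$ and $u_n$ thus converge uniformly to a continuous function $u$, and $u_n\to u$ weakly in $H^1$. By Lemmas~\ref{L:Generator} and~\ref{L:Apriori},
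\begin{equation}\label{eq:full}
f_n-\phi\circ Q=\beta\Delta u_n-\nabla U\cdot\nabla u_n+\ell^{-1}C\cdot\nabla u_n+\cE u_n+R_n,
\end{equation}
where $\|R_n\|_2\to0$ and $\cE u_n$ is bounded in $H^{-1}$. Multiplying by $\ell$ we find that $C\cdot\nabla u=0$. In the coordinates \eqref{eq:coords} this means $\partial_\vartheta u=0$. By continuity, $u=g\circ Q$ with $g\in\cC(\Gamma)$, and $g$ is locally $H^1$ inside the edges.

Suppose now that $\cE u_n\to b\,g'(Q)$ in distributions, and hence weakly in $H^{-1}$. Let $\psi\in\cC(\Gamma)$ be $\cC^1$ on each closed edge. The function $\psi(Q)e^{-U/\beta}$ is Lipschitz and its gradient is orthogonal to $C$. When we test \eqref{eq:full} against it, the term with $\ell^{-1}$ vanishes. In the limit, the coarea formula gives
\[
\sum_i\int_{I_i}\Bigl[(g-\phi-\widehat b\,g')\,\psi\,T_i+\beta A_i\,g'\psi'\Bigr]e^{-x/\beta}\,dx=0 .
\]
Taking $\psi$ supported inside an edge, we see that $A_ie^{-x/\beta}g'$ is absolutely continuous up to the endpoints. So $g'$ is continuous inside the edge, $A_ig'$ is $\cC^1$ there, and $\cL^bg=g-\phi$. Taking $\psi$ supported near a saddle vertex and integrating by parts gives the gluing condition. Thus $g\in\mathcal D(\cL^b)$ and $g-\cL^bg=\phi$.
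\end{proof}

\subsection{The lacunary case}\label{S:Lacunary}

We now work under the assumptions of Theorem~\ref{T:Drift}, along a subsequence given by Lemma~\ref{L:Limit}. Since $\|\nabla w_n\|_\omega\lesssim1$, the Kolmogorov-Riesz theorem shows that $\nabla w_n$ converges strongly in $L^2$. On $B$ its limit is $g'(Q)\nabla U$.

Let $|\xi|\ge\pi$ and $y=\pi\xi/|\xi|^2$. Translation by $y$ changes the sign of $e^{-i\xi\cdot z}$, so for compactly supported $F$
\begin{equation}\label{eq:shift}
\int Fe^{-i\xi\cdot z}dz=-\frac12\int(d_yF)\,e^{-i\xi\cdot z}dz .
\end{equation}
Applied to $F=\nabla(qw_n)$, this gives
\begin{equation}\label{eq:coef}
\Bigl|\int qw_ne^{-i\xi\cdot z}dz\Bigr|\lesssim\|q\|_{\cC^2}\frac{\omega(1/|\xi|)}{|\xi|},\qquad q\in\cC_c^2(B).
\end{equation}

We need the leading term of this integral at the frequencies
\begin{equation}\label{eq:freq}
\xi=\lambda_km+\lambda_jm'\ne0,\qquad1\le j\le k,\quad m,m'\in\cM .
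\end{equation}
They have the following elementary properties.
\begin{enumerate}
\item[(a)] $\frac78\lambda_k\le|\xi|\le2\lambda_k$. Hence $\xi$ is at distance at least $\frac34\lambda_k$ from $\lambda_l\cM$ when $l\ne k$.
\item[(b)] If $j=k$ and $m,m'$ make an angle of $120^\circ$, then $\xi\in\lambda_k\cM$. Otherwise $\xi$ is at distance at least $\lambda_j$ from $\lambda_k\cM$.
\item[(c)] $|C\cdot\xi|\gtrsim|\xi|$ on $B$.
\end{enumerate}
To see (c), measure angles from a vector of $\cM$. The direction of $\xi$ is within $\arcsin(1/8)<8^\circ$ of a multiple of $30^\circ$, while that of $\nabla U$ is at least $9^\circ$ away from all such multiples.

\begin{lemma}\label{L:Response}
Fix $M\ge1$ and $q\in\cC_c^\infty(B)$. Along any further subsequence, let $\xi=\xi_n$ be of the form \eqref{eq:freq}, with $j\to\infty$ and $\ell\lambda_k\le M$. Then
\[
\int qw_ne^{-i\xi\cdot z}dz=\mathbf 1_{\{\xi\in\lambda_k\cM\}}\frac{\alpha_k}{2\lambda_k}\int q\,\eta\,g'(Q)\frac{C\cdot\xi}{C\cdot\xi+i\beta\ell|\xi|^2}\,dz+o\Bigl(\frac{\omega(1/\lambda_k)}{\lambda_k}\Bigr).
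\]
\end{lemma}

\begin{proof}
Put $\omega_*=\omega(1/|\xi|)$ and $y=\pi\xi/|\xi|^2$, so that $|y|=o(\omega_*)$ and $\alpha_k\lesssim\omega_*$. It is enough to prove the assertion along some subsequence of any given subsequence. We may thus assume that $\xi/|\xi|\to\mathbf e$, that $\ell|\xi|\to t\ge0$, and that the bounded sequences below converge. All limits are in distributions on $B$.

For a sequence with $\|F_n\|_\omega\lesssim1$, the identity \eqref{eq:shift} shows that
\[
\Theta(F_n):=\lim\omega_*^{-1}e^{-i\xi\cdot z}F_n=-\tfrac12\lim\omega_*^{-1}e^{-i\xi\cdot z}d_yF_n .
\]
The sequence on the right is bounded in $L^2$, and it is bounded in $L^\infty$ when $F_n=C$. We have $d_y(C\cdot\nabla w_n)=C(\cdot+y)\cdot d_y\nabla w_n+d_yC\cdot\nabla w_n$. Since $C(\cdot+y)$ converges uniformly and $\nabla w_n$ converges strongly in $L^2$, it follows that
\begin{equation}\label{eq:leibniz}
\Theta(C\cdot\nabla w_n)=C\cdot\Theta(\nabla w_n)+g'(Q)\,\Theta(C)\cdot\nabla U .
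\end{equation}

Next, let
\[
X^w=\lim|\xi|\,\omega_*^{-1}e^{-i\xi\cdot z}w_n,\qquad X^U=\lim|\xi|\,\omega_*^{-1}e^{-i\xi\cdot z}U=\lim\mathbf 1_{\{\xi\in\lambda_k\cM\}}\frac{\alpha_k}{2\omega_*}\,\eta .
\]
The first sequence is bounded by \eqref{eq:coef}. The formula for $X^U$ follows from (a), (b) and the rapid decay of Fourier transforms of smooth compactly supported functions. Using $e^{-i\xi\cdot z}\nabla=(\nabla+i\xi)e^{-i\xi\cdot z}$, we find
\[
\Theta(\nabla w_n)=i\mathbf eX^w,\qquad\Theta(C)=iJ\mathbf eX^U,\qquad\ell\,\omega_*^{-1}e^{-i\xi\cdot z}\Delta w_n\to-tX^w .
\]
In particular $X^w\in L^2(B)$.

We multiply \eqref{eq:weq} by $\ell\,\omega_*^{-1}e^{-i\xi\cdot z}$. The term with $\divop F_n$ tends to zero, because $\|F_n\|_\omega\to0$ and $\ell\xi$ is bounded. The term with $G_n$ tends to zero, because $\ell/\omega_*\le\ell|\xi|^{1/2}\to0$. By \eqref{eq:leibniz} and $J\mathbf e\cdot\nabla U=-C\cdot\mathbf e$, we are left with
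\[
(-\beta t+iC\cdot\mathbf e)X^w=i(C\cdot\mathbf e)\,g'(Q)X^U .
\]
By (c), the coefficient of $X^w$ is bounded away from zero, even when $t=0$. Solving for $X^w$ and testing against $q$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:Drift}]
By Lemma~\ref{L:Limit} and Section~\ref{sec:averaging}, it suffices to show that for every $\psi\in\cC^\infty(\TT^2)$
\begin{equation}\label{eq:goal}
\int\psi\,\cE u_n\,dz=\int\psi\,b_n\,g'(Q)\,dz+o(1).
\end{equation}
Let $\varphi=\psi Sw_n$, so that $\|D^2\varphi\|_2\lesssim\omega(\ell)/\ell$. From \eqref{eq:Eu} and the $H^1$ bound on $w_n$ we get
\[
\int\psi\,\cE u_n\,dz=\frac\gamma2\int D^2\varphi[C,C]\,dz+o(1).
\]

We first remove the finest layers. Fix $M\ge1$, put $r=\ell/M$, and write $U=U^\flat+U^\sharp$, where $U^\sharp$ is the sum of the $U_k$ with $\ell\lambda_k>M$. By \eqref{eq:lacmod},
\[
r^{-1}\|U^\sharp\|_\infty+\|\nabla U^\sharp\|_\infty+r\|D^2U^\flat\|_\infty\lesssim\omega(r),
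\]
with a constant independent of $M$. The cofactor matrix $\cof D^2\varphi$ is divergence free, so
\[
\int D^2\varphi[J\nabla U^\flat,J\nabla U^\sharp]\,dz=-\int U^\sharp\,\cof D^2\varphi:D^2U^\flat\,dz .
\]
Hence replacing $C$ by $J\nabla U^\flat$ costs $O(\gamma\omega(r)^2\omega(\ell)/\ell)=O(\omega(\ell/M)^2/\omega(\ell)^2)$. We then apply \eqref{eq:det} with $V=U^\flat$, and replace $Sw_n$ by $w_n$. Since $\|Sw_n-w_n\|_2\lesssim\delta\omega(\ell)/\ell$, the last replacement costs $O(M^2\gamma\theta)=o(1)$. Thus
\begin{equation}\label{eq:trunc}
\int\psi\,\cE u_n\,dz=-\gamma\int\psi\,w_n\det D^2U^\flat\,dz+O\Bigl(\frac{\omega(\ell/M)^2}{\omega(\ell)^2}\Bigr)+o(1).
\end{equation}

Next we expand $\det D^2U^\flat=\sum_{j,k}[U_j,U_k]$, where the bracket $[V,V']=\frac12\cof D^2V:D^2V'$ is symmetric and the sum includes the index $0$. By symmetry we discuss the terms with $j\le k$. Fix $k_0\ge1$. The terms with $j<k_0$ contribute $o(1)$ to \eqref{eq:trunc}. Indeed, these $U_j$ are finitely many fixed smooth functions, so \eqref{eq:coef} bounds their total contribution by a constant times $\gamma(1+\sum_k\alpha_k)$. For $k_0\le j\le k$, differentiation of \eqref{eq:lacunary} gives
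\[
[U_j,U_k]=\alpha_j\alpha_k\lambda_j\lambda_k\sum_{m,m'\in\cM}q_{jk}^{mm'}\,e^{-i(\lambda_km+\lambda_jm')\cdot z},\qquad q_{jk}^{mm'}=\tfrac18(m\cdot Jm')^2\eta^2+O(\lambda_j^{-1}),
\]
where the error is supported in $\supp\eta$ and is measured in $\cC^2$.

The frequency vanishes only when $j=k$ and $m'=-m$. In that case the term of order $\lambda_k^{-1}$ in $q_{kk}^{mm'}$ vanishes together with the leading one, because $\cof(m\otimes m)=Jm\otimes Jm$ is orthogonal to $m\otimes\nabla\eta$ and to $\nabla\eta\otimes m$. These terms therefore contribute $O(\gamma\sum_k\alpha_k^2)=o(1)$.

For the other terms we apply Lemma~\ref{L:Response} with $q=\psi\eta^2$ to the leading part of $q_{jk}^{mm'}$, and \eqref{eq:coef} to the remainder. The lemma holds for arbitrary sequences with $j\to\infty$. So the error in each integral is at most $\kappa(n,k_0)\,\omega(1/\lambda_k)/\lambda_k$, where $\lim_{k_0\to\infty}\limsup_{n\to\infty}\kappa(n,k_0)=0$. By \eqref{eq:lacmod}, $\sum_{j\le k}\alpha_j\lambda_j\le\lambda_k\omega(1/\lambda_k)$. The sum of all these errors is therefore bounded by a constant times
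\[
\kappa(n,k_0)\,\gamma\sum_{\ell\lambda_k\le M}\lambda_k\,\omega(1/\lambda_k)^3\lesssim\kappa(n,k_0)\,M\theta .
\]

By (b), a main term occurs only when $j=k$ and $m+m'\in\cM$. Each vector of $\cM$ arises from two ordered pairs $(m,m')$, and for these pairs $(m\cdot Jm')^2=3/4$. The numerical factor is thus $2\cdot\frac18\cdot\frac34\cdot\frac12=\frac3{32}$, and the main terms add up to
\[
-\frac3{32}\,\gamma\sum_{k\ge k_0,\ \ell\lambda_k\le M}\alpha_k^3\lambda_k\int\psi\,\eta^3g'(Q)\sum_{m\in\cM}\frac{C\cdot m}{C\cdot m+i\beta\ell\lambda_k}\,dz .
\]
The imaginary parts cancel between $m$ and $-m$. What remains is $\int\psi\,b_ng'(Q)\,dz$, with the sum in \eqref{eq:bn} restricted to the same $k$. The omitted terms with $k<k_0$ are $o(1)$. Those with $\ell\lambda_k>M$ have $\alpha_k\le\omega(\ell)$, so their sum is $O(\gamma\omega(\ell)^3/(M\ell))=O(1/M)$. We let $n\to\infty$, then $k_0\to\infty$, and finally $M\to\infty$. In view of \eqref{eq:tail}, this gives \eqref{eq:goal}.
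\end{proof}

\subsection{The H\"older classes}\label{S:Holder}

It remains to evaluate $\theta$ and to fit the amplitudes $\alpha_k$ to a given sequence of steps.

\begin{proof}[Proof of Theorem~\ref{T:Sharp}]
Note that $\gamma\ell^{3a-1}=h^{3-3a}/\delta^{2-3a}$. For sufficiency we apply Theorem~\ref{T:Conv}. If $a>0$, we take $\omega(r)=r^{\min(a,1/2)}$. Then $\theta$ is comparable to $\gamma\ell^{3a-1}$, to $\gamma\log(1/\ell)$ or to $\gamma$, according as $a<1/3$, $a=1/3$ or $a>1/3$. If $a=0$, we take any modulus of $\nabla U$. Since $\omega(r)\to0$ as $r\to0$, we have $\theta=o(\gamma/\ell)=o(h^3/\delta^2)$. In every case \eqref{eq:sharp} implies $\theta\to0$.

For necessity, suppose that \eqref{eq:sharp} fails. By Condition~\ref{A:Steps}, this forces $a\le1/3$. Let $k_n$ be the largest integer with $\ell_n\lambda_{k_n}\le1$. Define the blocks of indices
\[
\cK_n=\{k_n\}\quad\text{if }a<1/3,\qquad\cK_n=\{k:\ k_n/3\le k\le2k_n/3\}\quad\text{if }a=1/3,
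\]
and the amplitudes
\[
\alpha_{n,k}=\bigl(\gamma_n|\cK_n|\lambda_k\bigr)^{-1/3},\quad k\in\cK_n,\qquad\sigma_n=\sum_{k\in\cK_n}\alpha_{n,k}.
\]
If $a>0$, the failure of \eqref{eq:sharp} means that $\alpha_{n,k}\lesssim\lambda_k^{-a}$ along a subsequence. If $a=0$, it means that $\alpha_{n,k_n}\to0$ along a subsequence. In both cases $\sigma_n\to0$ along it. We pass to a further subsequence, and relabel it, so that $\sum_n\sigma_n$ is as small as we wish, $\ell_n\lambda_{k_n}\to t_*\in[1/8,1]$, and
\begin{equation}\label{eq:thin}
\min\cK_{n+1}>k_n,\qquad\sum_{n'>n}\sigma_{n'}\le\ell_n,\qquad\gamma_n\sum_{n'<n}\gamma_{n'}^{-1}\to0 .
\end{equation}
Set $\alpha_k=\alpha_{n,k}$ for $k\in\cK_n$, and $\alpha_k=0$ outside the blocks. Let $U$ be given by \eqref{eq:lacunary}, with $\eta\ge0$ not identically zero. Then $U\in\cU_a$ by \eqref{eq:lacmod}.

We check the assumptions of Theorem~\ref{T:Drift}. For $j\ge0$ and $k\ge1$,
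\[
\lambda_j^{1/3}\alpha_k\min(1,\lambda_k/\lambda_j)\le2^{-|j-k|}\alpha_k\lambda_k^{1/3}.
\]
Young's inequality for sequences and \eqref{eq:thin} therefore give
\[
\theta\lesssim\gamma_n\Bigl(1+\sum_{k\le k_n}\alpha_k^3\lambda_k+\frac1{\ell_n}\Bigl(\sum_{k>k_n}\alpha_k\Bigr)^3\Bigr)\lesssim1 .
\]
Moreover $\omega(\ell/M)\le M^{-1/2}\omega(\ell)+\ell$ for $M\ge1$, which implies \eqref{eq:tail}. In \eqref{eq:bn}, the blocks before $\cK_n$ contribute $O(\gamma_n\sum_{n'<n}\gamma_{n'}^{-1})$, and those after it contribute $O(\gamma_n\ell_n^2)$. Hence $b_n$ converges uniformly to
\begin{equation}\label{eq:b}
b=-\frac3{32}\,\eta^3\sum_{m\in\cM}\frac{(C\cdot m)^2}{(C\cdot m)^2+\beta^2t^2},
\end{equation}
where $t=t_*$ if $a<1/3$ and $t=0$ if $a=1/3$.

Along the subsequence the scheme thus converges to $Y^b$. Since $b\le0$ and $b\not\equiv0$, the function $\widehat b$ does not vanish identically on the edge that contains $Q(B)$. On this edge the scale functions of $Y^b$ and $Y$ are not affinely related, so their exit probabilities from some interval differ. Therefore the scheme does not converge to $Y$.
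\end{proof}

\begin{proof}[Proof of Corollary~\ref{C:Wells}]
In the preceding construction, take $B$ inside the left well, and call the edge of this well $I_1$. Let $\eta=L\eta_0$, with a fixed nonzero $\eta_0\ge0$ and a large $L$. The graph $\Gamma$ is a tree, with its saddle vertex at the level $1/4$. The process $Y^b$ is reversible with respect to the finite measure whose density is $T_i(x)e^{-x/\beta}$ on the two other edges, and
\[
T_1(x)\,e^{-x/\beta}\exp\Bigl(-\int_x^{1/4}\frac{\widehat b(s,1)\,T_1(s)}{\beta A_1(s)}\,ds\Bigr)
\]
on $I_1$. For $x$ below the values of $U$ on $B$, the coarea formula shows that the last exponent equals $\int_B|b|/(\beta A_1(U))\,dz$.

Let $U$ be close to $U_0$ in $\cC^1$. Its level curves in $B$ are graphs of bounded slope, and outside $B$ they are those of $U_0$, so $A_1$ is bounded independently of $L$. Since $t\le1$ in \eqref{eq:b}, the exponent is at least $cL^3$ on a fixed neighborhood of the left minimum, with $c>0$ independent of $L$. The normalized mass outside the left well is therefore $O(e^{-cL^3})$. We first choose $L$ so that this is less than $\kappa$. We then choose the subsequence so that $\sum_n\sigma_n$, and with it $\|U-U_0\|_{\cC^1}$, is small enough.
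\end{proof}

\end{document}
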